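# A short proof of asymptotic optimality for consensus-type iterate averaging when the iterates do not escape to infinity

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper gives a short proof of the functional central limit theorem of Yin, Wang, Sun, Casbeer, Holsapple and Kingston for averaged consensus algorithms with mixing noise and stepsizes $n^{-\gamma}$, $1/2<\gamma<1$. The proof rests on one auxiliary linear recursion whose sum telescopes exactly. We use the original assumptions together with the condition that, with probability one, the iterates do not tend to infinity. This condition is necessary for the conclusion, so the theorem is proved in every case in which it is true. The condition is automatic when the nonadditive noise is bounded, but an example shows that the original assumptions alone do not imply it.

**Keywords:** Stochastic approximation; Consensus; Iterate averaging; Invariance principle; Mixing noise

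## 1 Introduction

This paper revisits the main result, Theorem 3, of Yin et al. [1]. In their setting, the agents of a network seek a common state from noisy observations of their neighbors. They run a stochastic approximation (SA) algorithm with slowly decreasing stepsizes and then average the iterates. The theorem asserts that the scaled error of the averages converges weakly to a Brownian motion whose covariance is the one attained by the best matrix stepsize.

Iterate averaging is due to Polyak [2] and Ruppert [3]. The standard proof, by Polyak and Juditsky [4], compares the algorithm with its linearization and estimates sums of products of matrices. Mixing noise was treated in [5] and invariance principles in [6]; see also [7, Chapter 11] and [8]. For a functional limit, the remainder must be small uniformly over all endpoints of summation. Lee et al. [9] achieve this using noise moments whose order grows as $\gamma\to1$. The closest recent work is by Li, Liang and Zhang [10], who need only moments of some order above two. They use a Poisson decomposition for Markov noise and a separate lemma for the endpoint-dependent weights, and their general theorem assumes that the accumulated nonlinear error is negligible. In [11] they obtain rates for martingale noise, assuming moment bounds on the iterates.

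**Benefit of an exact identity** Near consensus, the error obeys
$$e_{k+1}=(I+\mu_k\Gamma)e_k+\mu_k\eta_k+\mu_k\mathrm O(|e_k|^2),$$
where $\mu_k$ is the stepsize, $\Gamma$ is stable, and $\eta_k$ is the noise. We compare $e_k$ with $\mu_kv_k$, where
$$v_{k+1}=(I+\mu_k\Gamma)v_k+\eta_k,\qquad v_N=0. \tag{1}$$
The noise enters (1) without a stepsize. Summing (1) therefore gives
$$\sum_{k=N}^m(e_k+\Gamma^{-1}\eta_k)=\Gamma^{-1}v_{m+1}+\sum_{k=N}^m(e_k-\mu_kv_k). \tag{2}$$
The first term on the right is controlled by a geometric series and the continuity of Brownian paths. The second is controlled by one telescoping inequality. This removes the double sums of matrix products, the martingale approximation, the higher-moment estimates for the remainder, and all moment bounds on the iterates. The only substantial result quoted is the classical invariance principle for the noise itself.

Several ingredients are known. Comparison with a linear recursion comes from [4], and summing the recursion to isolate the average is used in [8, 12]. Applying the stepsize to accumulated observations, as $\mu_kv_k$ does, is the principle of Bather's procedure [13] and of dual averaging [14]. Our convergence proof is a discrete form of the Kushner–Clark method [15]. The contribution here is the short, complete argument built on (2).

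The statement in [1] needs one correction. Its proof relies on the almost sure convergence asserted in [1, Theorem 1], and both theorems can fail under the printed assumptions. We show that the only obstruction is escape of the iterates to infinity.

Section 2 describes the algorithm and proves its convergence in the absence of escape. Section 3 proves the limit theorem under the same condition and shows that the condition is necessary. Section 4 contains the counterexample, and Section 5 gives closing remarks.

## 2 Algorithms

### 2.1 Consensus recursion and noise

Let $\mathbb 1$ be the column vector of ones in $\mathbb R^r$. Let $M$ be an irreducible generator of a continuous-time Markov chain, with $M\mathbb 1=0$ and $\mathbb 1'M=0$. Fix $1/2<\gamma<1$ and put $\mu_n=n^{-\gamma}$. The algorithm of [1] is
$$x_{n+1}=x_n+\mu_n\big[Mx_n+W\xi_n+\hat W(x_n,\zeta_n)\big],\qquad \bar x_n=\frac1n\sum_{k=1}^nx_k. \tag{3}$$
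As in [1], the iterates are assumed to satisfy $\mathbb 1'x_n=r\beta$, and the target is $x_*=\beta\mathbb 1$.

Fix $\Delta>0$, and let $q=2+\Delta$ and $p=q/(1+\Delta)$, which are conjugate exponents. For a strictly stationary sequence $\{Y_k\}$, put
$$\phi_p(k)=\sup_m\ \sup_{A\in\sigma(Y_i:\,i\ge m+k)}\big\|P(A\mid Y_i,\ i\le m)-P(A)\big\|_p.$$
Call the sequence *mixing* if $\sum_k\phi_p(k)^{\Delta/(1+\Delta)}<\infty$. The classical uniform coefficient is $\phi_\infty\ge\phi_p$, so uniform mixing at this rate is included. Throughout, $K$ denotes a nonrandom constant whose value may change. The assumptions of [1] on the noise are as follows.

**A1)** $\{\xi_n\}$ is stationary and mixing, $E\xi_n=0$, and $E|\xi_n|^q<\infty$.

**A2)** $\{\zeta_n\}$ is stationary, bounded, mixing, and independent of $\{\xi_n\}$. The measurable function $\hat W$ is continuous in $x$ for each $\zeta$, satisfies $|\hat W(x,\zeta)|\le K(1+|x|)$, and has $E\hat W(x,\zeta_n)=0$ for each $x$.

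To remove the constraint, let $\Pi$ select the first $r-1$ coordinates, and let $Jy=(y',-\sum_iy_i)'$ for $y\in\mathbb R^{r-1}$. Define
$$e_n=\Pi(x_n-x_*),\quad \Gamma=\Pi MJ,\quad \hat\xi_n=\Pi W\xi_n,\quad w(y,\zeta)=\Pi\hat W(x_*+Jy,\zeta).$$
Then $x_n=x_*+Je_n$, and
$$e_{n+1}=e_n+\mu_n\big[\Gamma e_n+\hat\xi_n+w(e_n,\zeta_n)\big]. \tag{4}$$

The matrix $\Gamma$ represents $M$ on the invariant hyperplane $\mathbb 1'x=0$. By irreducibility, $\mathbb 1$ spans the null space of $M$, and all nonzero eigenvalues have negative real parts. Hence $\Gamma$ is stable.

On $\mathbb R^{r-1}$ we use the norm $|y|^2=y'Qy$, where $Q>0$ solves $\Gamma'Q+Q\Gamma=-I$, and the induced matrix norm. Since $|(I+h\Gamma)y|^2=|y|^2-hy'y+h^2|\Gamma y|^2$, there are $\lambda>0$ and $N\ge2$ such that
$$|I+h\Gamma|\le1-\lambda h\qquad(0\le h\le\mu_N). \tag{5}$$

The noise at the target, its scaled partial sums, and its covariance are
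$$\eta_k=\hat\xi_k+w(0,\zeta_k),\qquad B_n(t)=\frac1{\sqrt n}\sum_{k=1}^{\lfloor nt\rfloor}\eta_k,\qquad \Sigma_0=E\eta_1\eta_1'+\sum_{k\ge2}E(\eta_1\eta_k'+\eta_k\eta_1').$$
By independence, $\Sigma_0$ is the matrix in [1, (22)]. Weak convergence of processes is meant in the Skorokhod space on $[0,1]$.

We quote the following theorem [16, Chapter 7, Theorem 3.1]. *If $\{Y_k\}$ is real, stationary, centered and mixing in the above sense, and $E|Y_1|^q<\infty$, then $n^{-1/2}\sum_{k\le nt}Y_k$ converges weakly to a Brownian motion with variance parameter $EY_1^2+2\sum_{k\ge2}EY_1Y_k$.*

**Lemma 1** Assume A1) and A2).

(a) Let $Y_k=f(\xi_k)$ or $Y_k=f(\zeta_k)$ be centered, with $\|Y_1\|_q\le C$. For any finite family of nonrandom matrices $A_k$,
$$E\Big|\sum_kA_kY_k\Big|^2\le K\sum_k|A_k|^2, \tag{6}$$
where $K$ depends on $f$ only through $C$ and the dimension. Consequently, (6) also holds for $Y_k=\eta_k$.

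(b) $B_n(\cdot)$ converges weakly to a Brownian motion with covariance $\Sigma_0t$.

**Proof** (a) We use the usual truncation argument. Let $X$ and $Y$ be coordinates of $Y_1$ and $Y_{k+1}$. Hölder's inequality gives $|EX1_A|\le\|X\|_q\phi_p(k)$ for $A\in\sigma(Y)$. Integrate this over the level sets of $Y1_{\{|Y|\le c\}}$, and use $|Y|1_{\{|Y|>c\}}\le c^{-\Delta}|Y|^{1+\Delta}$ for the rest of $Y$. This yields
$$|EXY|\le\|X\|_q\big(2c\,\phi_p(k)+c^{-\Delta}\|Y\|_q^{1+\Delta}\big).$$
Optimizing in $c$ gives $|EXY|\le K\phi_p(k)^{\Delta/(1+\Delta)}$, which is summable. Now expand the square in (6) and use $2|A_i||A_k|\le|A_i|^2+|A_k|^2$.

(b) Apply the quoted theorem to each linear functional of $\hat\xi_k$. The scaled vector sums are then tight, and every weak limit is continuous, with centered Gaussian increments of the prescribed covariance. Mixing makes the increments over separated intervals independent, and continuity extends this to adjacent intervals. The limit is therefore Brownian. The same holds for $w(0,\zeta_k)$, and the two sequences are independent. ∎

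### 2.2 Convergence of the iterates

**Idea of technical development** We group the steps into blocks that are long enough to average the noise but so short that the state barely moves. The condition $\gamma>1/2$ makes both possible.

**Theorem 1** Under A1) and A2), with probability one (w.p.1), either $x_n\to x_*$ or $|x_n|\to\infty$.

**Proof** Choose $a$ with $2<a<1/(1-\gamma)$, and put
$$n_j=\lceil j^a\rceil,\quad \mathcal I_j=[n_j,n_{j+1}),\quad h_j=\sum_{k\in\mathcal I_j}\mu_k,\quad \langle Y_k\rangle_j=\frac1{h_j}\sum_{k\in\mathcal I_j}\mu_kY_k.$$
Then $h_j\asymp j^{a(1-\gamma)-1}\to0$ and $\sum_jh_j=\infty$. For $Y_k=f(\xi_k)$ or $f(\zeta_k)$ in $L^q$, (6) gives
$$E|\langle Y_k\rangle_j-EY_1|^2\le K\mu_{n_j}/h_j\le Kj^{1-a}. \tag{7}$$
This is summable, so $\langle Y_k\rangle_j\to EY_1$ w.p.1. Fix a sample path on which this holds for $\hat\xi_k$, $|\hat\xi_k|$, $w(z,\zeta_k)$ and $\kappa_{R,\delta}(\zeta_k)$, for all rational points $z$ and rational $R,\delta>0$. Here
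$$\kappa_{R,\delta}(\zeta)=\sup\{|w(y,\zeta)-w(z,\zeta)|:\ |y|,|z|<R+1,\ |y-z|<\delta\}.$$

Write $y_j=e_{n_j}$. Since $|e_{k+1}-e_k|\le K\mu_k(1+|\hat\xi_k|)(1+|e_k|)$, Gronwall's inequality gives
$$\max_{n_j\le k\le n_{j+1}}|e_k-y_j|=\mathrm O(h_j)(1+|y_j|). \tag{8}$$
Summing (4) over $\mathcal I_j$ and using (5), we obtain for large $j$
$$|y_{j+1}|\le(1-\lambda h_j)|y_j|+h_j|\varepsilon_j|,\qquad \varepsilon_j=\big\langle\Gamma(e_k-y_j)+\hat\xi_k+w(e_k,\zeta_k)\big\rangle_j. \tag{9}$$

We claim that $\varepsilon_j1_{\{|y_j|\le R\}}\to0$ for each $R$. Only the term containing $w$ needs attention. Let $F$ be a finite rational $\delta/2$-net in the ball $|y|\le R$. If $j$ is large and $|y_j|\le R$, then by (8) all $e_k$ with $k\in\mathcal I_j$ have norm less than $R+1$ and lie at distance less than $\delta$ from a single point of $F$. Hence
$$|\langle w(e_k,\zeta_k)\rangle_j|\le\max_{z\in F}|\langle w(z,\zeta_k)\rangle_j|+\langle\kappa_{R,\delta}(\zeta_k)\rangle_j.$$
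The right side tends to $E\kappa_{R,\delta}(\zeta_1)$, which tends to zero with $\delta$ by bounded convergence. This proves the claim.

Suppose that $|e_n|\not\to\infty$. By (8), there is an $R$ such that $|y_j|\le R$ infinitely often. For large $j$, the claim and (9) show that $|y_j|\le R$ implies $|y_{j+1}|\le R$. Thus $\{y_j\}$ is bounded and $\varepsilon_j\to0$. For each $c>0$, (9) now gives
$$(|y_{j+1}|-c)^+\le(1-\lambda h_j)(|y_j|-c)^+$$
for large $j$. Since $\sum_jh_j=\infty$, we get $y_j\to0$, and (8) gives $e_n\to0$. ∎

## 3 Asymptotic efficiency

The remaining assumption of [1] is a local expansion.

**A3)** There is a matrix $\hat W_0$ such that, as $x\to x_*$ and uniformly in $\zeta$,
$$\hat W(x,\zeta)=\hat W(x_*,\zeta)+\hat W_0(x-x_*)+\mathrm O(|x-x_*|^2).$$

The condition that excludes escape is

**S)** $P(|x_n|\to\infty)=0$.

**Remark 1** In [1, Theorem 3], the Jacobian $\hat W_0$ is used as a fixed matrix: it enters the limit covariance through $\Pi(M+\hat W_0)J$. Taking expectations in A3) and using A2) shows that $\hat W_0=0$. Thus the matrix called $\Gamma$ in [1] equals ours. A Jacobian that depends on $\zeta$ is considered in Section 3.2.

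Under A1)–A3) and S), Theorem 1 gives $e_k\to0$ w.p.1. Hence, w.p.1,
$$e_{k+1}=(I+\mu_k\Gamma)e_k+\mu_k(\eta_k+\rho_k),\qquad |\rho_k|\le K|e_k|^2\ \text{ for all large }k. \tag{10}$$
Define $v_k$ by (1), with $N$ as in (5). The next two lemmas bound the two terms on the right of (2).

**Lemma 2** Under A1) and A2), $E|v_n|^2\le Kn^\gamma$ and $\max_{N\le k\le n}|v_k|=\mathrm o_P(\sqrt n)$.

**Proof** The stepsizes decrease, so by (5) the coefficient of $\eta_k$ in $v_n$ has norm at most $(1-\lambda\mu_n)^{n-1-k}$. By (6) and a geometric series, $E|v_n|^2\le K/\mu_n$.

For the maximum, fix $\delta>0$ and put
$$S_k=\sum_{i<k}\eta_i,\qquad \omega_n(\delta)=\max\{|S_k-S_m|:\ 1\le m\le k\le n,\ k-m\le\delta n\}.$$
For fixed $m\ge N$, the sequence $u_k=v_k-(S_k-S_m)$ satisfies
$$u_{k+1}=(I+\mu_k\Gamma)u_k+\mu_k\Gamma(S_k-S_m),\qquad u_m=v_m.$$
By (5) and induction, $|u_k|\le|v_m|+\lambda^{-1}|\Gamma|\,\omega_n(\delta)$ for $m\le k\le\min(m+\delta n,n)$.

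Let $m$ run through the points $N+i\lceil\delta n\rceil\le n$, $i\ge0$. There are at most $1+1/\delta$ of them, and $E|v_m|^2\le Kn^\gamma$ at each. Therefore, for fixed $\delta$,
$$\max_{N\le k\le n}|v_k|\le\mathrm O_P(n^{\gamma/2})+(1+\lambda^{-1}|\Gamma|)\,\omega_n(\delta).$$
The first term is $\mathrm o_P(\sqrt n)$ because $\gamma<1$. Since $B_n(\cdot)$ has a continuous weak limit,
$$\lim_{\delta\to0}\limsup_nP\big(\omega_n(\delta)>c\sqrt n\big)=0\quad\text{for every }c>0.$$
Let $n\to\infty$ and then $\delta\to0$. ∎

**Lemma 3** Under A1)–A3) and S), $\sum_{k=N}^n|e_k-\mu_kv_k|=\mathrm o_P(\sqrt n)$.

**Proof** Put $d_k=e_k-\mu_kv_k$. By (1) and (10),
$$d_{k+1}=(I+\mu_k\Gamma)d_k+\mu_k\rho_k+(\mu_k-\mu_{k+1})v_{k+1}.$$
We have $0\le\mu_k-\mu_{k+1}\le\mu_k/k$. Expanding $|e_k-d_k|^2$ gives $|e_k|^2\le2|e_k||d_k|+\mu_k^2|v_k|^2$. Hence, w.p.1, for all large $k$,
$$\frac{|d_{k+1}|}{\mu_k}-\frac{|d_k|}{\mu_{k-1}}\le-\Big[\lambda-2K|e_k|-\Big(\frac1{\mu_k}-\frac1{\mu_{k-1}}\Big)\Big]|d_k|+b_k,$$
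where $b_k=K\mu_k^2|v_k|^2+|v_{k+1}|/k$. The bracket tends to $\lambda$, and the left side telescopes. So there is a finite random variable $Z$, not depending on $n$, such that
$$\sum_{k=N}^n|d_k|\le Z+\frac2\lambda\sum_{k=N}^nb_k.$$
By Lemma 2, $Eb_k\le K(k^{-\gamma}+k^{\gamma/2-1})$. The last sum thus has expectation $\mathrm O(n^{1-\gamma}+n^{\gamma/2})=\mathrm o(\sqrt n)$. ∎

In the notation of [1], let $\Theta_n=\Pi\bar x_n$, $\tilde x_*=\Pi x_*$, and
$$\bar B_n(t)=\frac{\lfloor nt\rfloor}{\sqrt n}\big(\Theta_{\lfloor nt\rfloor+1}-\tilde x_*\big),\qquad \Sigma_*=\Gamma^{-1}\Sigma_0(\Gamma^{-1})'.$$

**Theorem 2** Assume A1)–A3) and S). Then $\sup_{0\le t\le1}|\bar B_n(t)+\Gamma^{-1}B_n(t)|\to0$ in probability. Consequently:

- $\bar B_n(\cdot)$ converges weakly to a Brownian motion with covariance $\Sigma_*t$;
- $\sqrt n(\Theta_n-\tilde x_*)$ converges in distribution to the centered normal law with covariance $\Sigma_*$.

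**Proof** The terms with $k<N$ are negligible, so identity (2) and Lemmas 2 and 3 give
$$\max_{m\le n}\Big|\sum_{k=1}^m(e_k+\Gamma^{-1}\eta_k)\Big|=\mathrm o_P(\sqrt n).$$
Moreover,
$$m(\Theta_{m+1}-\tilde x_*)-\sum_{k=1}^me_k=e_{m+1}-(\Theta_{m+1}-\tilde x_*),$$
whose norm is at most $2\sup_k|e_k|<\infty$ w.p.1. This proves the uniform approximation. Both limits follow from Lemma 1(b) and Slutsky's theorem, using $\sqrt n(\Theta_n-\tilde x_*)=n^{-1/2}\sum_{k\le n}e_k$ for the second. ∎

**Remark 2** The second assertion of [1, Theorem 3] is printed for the unscaled, unaveraged error. Its proof there sets $t=1$ in the first assertion, so the statement above is the intended one. For all $r$ coordinates, $\sqrt n(\bar x_n-x_*)$ has limit covariance $J\Sigma_*J'$.

The proof of the main theorem is complete. The rest of the paper concerns the scope of its hypotheses.

### 3.1 Necessity and verification of condition S)

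Put $\mathcal G_k=\sigma(\xi_i,\ i\ge1;\ \zeta_i,\ i<k)$. Two supplementary results use the following condition.

**U)** $x_1$ is nonrandom, and the uniform mixing coefficients of $\{\zeta_n\}$ satisfy $\sum_k\phi_\infty(k)<\infty$.

The summability holds whenever the mixing in A2) is understood in the classical uniform sense.

**Theorem 3** Under A1) and A2), each of the following implies S):

(a) $\bar B_n(\cdot)$ converges weakly;

(b) $\sup_\zeta|\hat W(x,\zeta)|=\mathrm o(|x|)$ as $|x|\to\infty$, for example because $\hat W$ is bounded or zero;

(c) U) holds and $\hat W$ is Lipschitz in $x$, uniformly in $\zeta$.

**Proof** We use the notation of the proof of Theorem 1.

(a) On the event $|x_n|\to\infty$, (8) gives $|\sum_{k\in\mathcal I_j}e_k|\ge n_{j+1}-n_j$ for large $j$, w.p.1. With $n=n_{j+1}$, the left side is at most $4\sqrt n\sup_t|\bar B_n(t)|$. But $(n_{j+1}-n_j)/\sqrt{n_{j+1}}\asymp j^{a/2-1}\to\infty$. Tightness therefore forces the event to have probability zero.

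For (b) and (c), it suffices to show that $\varepsilon_j=\mathrm o(|y_j|)$ w.p.1 on the event $|x_n|\to\infty$. Indeed, (9) then makes $|y_j|$ eventually nonincreasing, a contradiction. Under (b), the estimate follows from (8) and $\langle\hat\xi_k\rangle_j\to0$.

Under (c), $y_{j-1}$ is $\mathcal G_{n_{j-1}}$-measurable. Given this $\sigma$-algebra, the law of $(\zeta_k)_{k\in\mathcal I_j}$ is within $\phi_\infty(n_j-n_{j-1})$ of its unconditional law in total variation. The functions $w(y,\cdot)/(1+|y|)$ are uniformly bounded, so (7) holds uniformly for them. Thus
$$E\frac{|\langle w(y_{j-1},\zeta_k)\rangle_j|^2}{(1+|y_{j-1}|)^2}\le K\big[j^{1-a}+\phi_\infty(n_j-n_{j-1})\big].$$
This is summable, since $n_j-n_{j-1}\ge j$ for large $j$. Hence $\langle w(y_{j-1},\zeta_k)\rangle_j=\mathrm o(1+|y_{j-1}|)$ w.p.1. The Lipschitz condition and (8), applied to blocks $j-1$ and $j$, now give $\varepsilon_j=\mathrm o(1+|y_j|)$. ∎

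### 3.2 Noise-dependent Jacobian

Gordin's martingale decomposition [17] reduces this variant to the preceding proof.

**Theorem 4** Assume A1), A2), S) and U), and let A3) hold with $\hat W_0=\hat W_0(\zeta)$. Then the conclusions of Theorem 2 hold with $\Gamma=\Pi MJ$.

**Proof** Theorem 1 still gives $e_k\to0$ w.p.1. Recursion (10) acquires the term $\mu_kD_ke_k$, where $D_k=\Pi\hat W_0(\zeta_k)J$ is bounded and centered by A2) and A3). By U), the matrices $G_k=\sum_{i\ge k}E(D_i\mid\mathcal G_k)$ are uniformly bounded. The vectors
$$\chi_k=(D_k+G_{k+1}-G_k)e_k1_{\{|e_k|\le1\}}$$
are bounded martingale differences with $E|\chi_k|^2\to0$. By orthogonality, $\eta_k^\circ=\eta_k+\chi_k$ satisfies (6). By Doob's inequality, it has the same functional limit as $\eta_k$. Hence the proof of Lemma 2 applies to $\eta_k^\circ$.

Put $e_k^\circ=(I+\mu_kG_k)e_k$. For large $k$,
$$e_{k+1}^\circ-e_k^\circ=\mu_k(\Gamma e_k+\eta_k^\circ+\rho_k)+G_{k+1}(\mu_{k+1}e_{k+1}-\mu_ke_k).$$
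Thus $(e_k^\circ,\eta_k^\circ)$ satisfies (10) with a remainder eventually bounded by $K|e_k^\circ|^2+K\mu_k(1+|\eta_k|)$. The extra term adds only $\mathrm O(k^{-\gamma})$ to $Eb_k$, so the proof of Lemma 3 applies as well. Finally, $\sum_{k\le n}|e_k^\circ-e_k|=\mathrm O(n^{1-\gamma})$ w.p.1, and we conclude as in Theorem 2. ∎

## 4 Example

The following example shows that A1)–A3) do not imply S). The state stores one bit of the next noise value, and the nonadditive term uses that bit to push the state outward.

**Example 1** Take $r=2$, $\beta=0$, $\xi_n=0$, $x_1=(5,-5)'$, and
$$M=\frac12\begin{pmatrix}-1&1\\1&-1\end{pmatrix},$$
so that $\Gamma=-1$. Let $s_1,s_2,\ldots$ be independent fair signs, and put $\zeta_n=(s_n,s_{n+1})$. This sequence is stationary and bounded, with $\phi_\infty(k)=0$ for $k\ge2$.

For $b=\pm1$, let $g_b=1$ on $(-\infty,1]$. At the odd integers $3,5,7,\ldots$, set
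$$g_b(4n+s)=s\big[4n+s+n^\gamma(4+b-s)\big],\qquad n\ge1,\quad s=\pm1,$$
and interpolate linearly between consecutive positive odd integers. Then $g_b$ is continuous and $|g_b(y)|\le3(1+|y|)$. With $x^1$ the first coordinate of $x$, define
$$\hat W(x,(s,b))=s\,g_b(x^1)\,(1,-1)'.$$

Independence of $s_n$ and $s_{n+1}$ gives $E\hat W(x,\zeta_n)=0$ for every $x$. Near $x_*=0$, the function $\hat W$ does not depend on $x$. Hence A1)–A3) and the constraint all hold, and $\Sigma_0=1$.

If $e_n=4n+s_n$, then (4) gives
$$e_{n+1}=e_n+n^{-\gamma}\big[-e_n+e_n+n^\gamma(4+s_{n+1}-s_n)\big]=4(n+1)+s_{n+1}.$$
Since $e_1=5$, we have $e_n=4n+s_n$ for all $n$ on the event $s_1=1$. With probability at least $1/2$, both $e_n$ and $\Theta_n$ therefore tend to infinity. So [1, Theorem 1] and both assertions of [1, Theorem 3] fail for this system.

## 5 Conclusions

Under A1)–A3), the functional limit theorem of [1] holds if and only if the iterates escape to infinity with probability zero. Escape is excluded when the nonadditive noise grows sublinearly, or when it is Lipschitz and U) holds. Once convergence is known, the proof consists of identity (2) and Lemmas 2 and 3. These use only two properties of the noise: the variance bound (6) and an invariance principle with a continuous limit.
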